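# The Price of Unknown Difficulty in the Area Under the Learning Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Query strategies are often derived from an oracle design for one large budget and then compared by the area under their learning curves. We determine how closely a strategy can follow the oracle in this area for histogram classifiers with known bin weights, an unlimited pool and one query per cycle. Consider $m$ bins, $c$ classes and the excess classification error summed over the budgets below $T$. Suppose that the total difficulty of the bins, essentially the inverse of the oracle's asymptotic decay rate, is at most $DT$. We find the best worst-case ratio to the oracle's area, up to universal constants, for all $m$, $c$ and $D\ge1$. Its order is $\min\{m,\log c\}$ for $D=1$, $\min\{m,(cD)^{1/4}\}$ for $D\ge c$, and $\min\{m,D^{1/4}\}$ for binary labels. The lower bound holds for all strategies, and one strategy attains it without knowing $T$ or $D$. For the hard decision error, in contrast, a universal constant ratio is attainable at every horizon. The results hold both for training on the observed labels and for relabeled designs.

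## 1 Introduction

*Reflection as a Criterion for Active Learning* (Anonymous, n.d.) studies how labels should be divided among the bins of a histogram classifier. For known class distributions, it derives the optimal late-stage allocation and its exponential decay rate. For low budgets, it argues heuristically that the counts should grow with the power $2/3$ of the bin weights. Its query strategy estimates this oracle allocation from data and is evaluated by the area under the learning curve (AULC).

The late-stage rate says little about this area, which is mostly accumulated before the errors become exponentially small. The area depends on the order in which the bins are resolved. An oracle starts with bins that offer a large gain for few labels. A query strategy has to find these bins first, and a bin may show no sign of its value until it is nearly resolved.

We ask how far any strategy for this model can be improved in terms of the AULC. The answer depends on the number of classes, on the horizon, and on whether the classification error (the *soft* risk) or the disagreement with the Bayes classifier (the *hard* risk) is measured.

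**Contributions**

- **A lower bound for all strategies.** For the soft risk, we show that a factor of order $\min\{m,\log c\}$ is unavoidable even for arbitrarily long horizons. We also determine the additional factor caused by short horizons (Theorem 2).
- **A matching query strategy.** A single strategy attains this bound, up to a universal constant, for all weights and horizons (Theorem 3).
- **A separation of hard and soft risk.** For the hard risk, a constant ratio is attainable for all $m$, $c$ and $T$ (Theorem 4). However, even exact minimization of the hard risk can lose a factor of order $m^{1/3}$ in the soft area (Proposition 5).

## 2 Related Work

**Thresholding bandits.** With two classes, the histogram model is a thresholding bandit (Locatelli et al., 2016). Tao et al. (2019) match the optimal number of misclassified arms up to constant factors in risk and budget. Their guarantee essentially contains the case of Theorem 4 with two classes and equal weights. The closest work to ours is Ouhamma et al. (2021), who treat weighted errors and the sum-of-gaps loss, which is the binary soft risk. They come within a factor 4 of the oracle's exponent once the budget exceeds an instance-dependent threshold. They also prove, for the unit-cost loss, that good algorithms must sample nearly tied arms which the oracle skips. The same effect underlies our term $D^{1/4}$. These works do not give ratios for the soft risk summed over budgets, and they do not cover many classes. Mode estimation with many classes has been studied for a single distribution (Shah et al., 2020).

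**Learning-curve objectives.** The AULC is a standard empirical metric (Guyon et al., 2011). Hacohen et al. (2022) show that different budgets favor different queries. Cui et al. (2026) study selection schedules for online active learning under a cumulative cost. To our knowledge, the optimal worst-case ratio to the oracle design has not been determined for the area.

**Scheduling.** If each bin were resolved by a fixed number of labels, the area would be a weighted sum of completion times, minimized by the rule of Smith (1956). Not knowing the job sizes then costs only a factor 2 (Motwani et al., 1994; Kim & Chwa, 2003). Under the soft risk, the values of the jobs are hidden as well, and Theorem 2 shows that no constant suffices. Our use of geometric epochs follows minimum-latency algorithms (Blum et al., 1994).

## 3 Active Learning as a Scheduling Problem

We first define the two areas to be compared. We then express the oracle's area through a price per label, which is the common tool of the lower and upper bounds.

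### 3.1 Setup and Formalization

An instance has $m\ge1$ bins with weights $w_r>0$ summing to one, and class distributions $\rho_r$ on $c\ge2$ classes. For the analysis, we order each bin as $\rho_{r,1}>\rho_{r,2}\ge\dots\ge\rho_{r,c}\ge0$ and write $\Delta_r=\rho_{r,1}-\rho_{r,2}$. A query strategy knows $w$ and $c$ and may randomize. In each cycle it chooses a bin and receives an independent label from it. Every bin can be queried arbitrarily often.

The classifier predicts a most frequent label in each bin and breaks ties uniformly, also in empty bins. Predicting class $j$ in bin $r$ has soft loss $\rho_{r,1}-\rho_{r,j}$ and hard loss $\mathbf 1\{j\ne1\}$. For either loss, let $g_r(\nu)$ be the expected loss of the majority vote of $\nu$ independent labels.

Let $R_n$ be the expected $w$-weighted loss of a strategy after $n$ queries. We allow two protocols. Under *observed labels*, the classifier uses the labels that the strategy saw. Under *relabeling* (Anonymous, n.d., App. A), it uses fresh labels with the same bin counts. Define

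$$R_n^\star=\min_{\nu_1+\dots+\nu_m=n}\ \sum_{r=1}^m w_rg_r(\nu_r),\qquad A_T=\sum_{n=0}^{T-1}R_n,\qquad A_T^\star=\sum_{n=0}^{T-1}R_n^\star .$$

The oracle may choose a different design for every budget. For the soft loss, $A_T/T$ is the Bayes accuracy minus the AULC.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to universal constants. Throughout, $L=\log(2c)>1$ and $\log_+x=\max\{0,\log x\}$.

### 3.2 Relation to the Late-Stage Rate

Define the difficulty of a bin and the total difficulty by

$$p_r=\big(\sqrt{\rho_{r,1}}-\sqrt{\rho_{r,2}}\big)^{-2},\qquad H=\sum_{r=1}^m p_r .$$

The binwise rate of Anonymous (n.d., Theorem 2) is $\kappa_r=-\log(1-1/p_r)$, so $1/\kappa_r\le p_r\le1+1/\kappa_r$. Up to an additive $m$, $H$ is therefore the inverse of the late-stage decay rate $(\sum_r1/\kappa_r)^{-1}$. The condition $H\le DT$ says that the horizon falls short of this time scale by at most a factor $D$.

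### 3.3 Prices

For a price $\lambda>0$ per label, let

$$F_r(\lambda)=\min_{\nu\ge0}\big(w_rg_r(\nu)+\lambda\nu\big),\qquad F(\lambda)=\sum_rF_r(\lambda)=\min_{n\ge0}(R_n^\star+\lambda n).$$

The function $F$ is additive over bins, and it determines the area up to a constant. The following is an elementary form of a norm equivalence from interpolation theory (Bergh & Löfström, 1976). It is proved in App. A.

**Lemma 1.** *Let $(a_n)_{n\ge0}$ be nonnegative, nonincreasing and summable, and let $f(\lambda)=\min_n(a_n+\lambda n)$. Then*

$$\sum_na_n\le\int_0^\infty\Big(\frac{f(\lambda)}{\lambda}\Big)^2d\lambda\le19\sum_na_n .$$

## 4 A Lower Bound for the Classification Error of Histogram Classifiers

For $D\ge1$, define

$$\Psi(c,D)^2=\min\{D,\sqrt{cD}\}\,\Big(1+L\log_+\frac{L}{\log(2D)}\Big).$$

**Theorem 2.** *Consider the soft loss under either protocol. For all $m\ge1$, $c\ge2$ and $D\ge1$, there is a horizon $T$ such that every query strategy, even one that knows $T$, has an equal-weight instance with $H\le DT$ and*

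$$A_T\gtrsim\min\{m,\ \log c+\Psi(c,D)\}\,A_T^\star .$$

*The weaker bound with factor $\min\{m,\log c\}$ holds for all sufficiently large $T$. Both bounds remain valid if the strategy replaces the majority vote by any other prediction rule.*

The main cases are as follows.

| Regime | Order of the ratio |
|---|---|
| Long horizon, $D=1$ | $\min\{m,\log c\}$ |
| Short horizon, $D\ge c$ | $\min\{m,(cD)^{1/4}\}$ |
| Binary labels, any $D\ge1$ | $\min\{m,D^{1/4}\}$ |

**Hidden modes.** Take $K$ bins in which one class has excess probability of order $2^{-k}$, for $k=1,\dots,K$, while the remaining mass is spread over many classes. Bin $k$ offers a gain of order $2^{-k}$ for about $2^k$ labels. The oracle proceeds in order of $k$ and pays an area of order $K$, in units of the bin weight. A strategy cannot tell bin $k$ from the harder bins with far fewer than $2^k$ labels. It must therefore sample all of them and pays an area of order $K^2$. With $c$ classes there is room for $K\asymp\log c$ such scales.

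For short horizons, we add a background of bins that the oracle can ignore. App. B gives the full derivation.

## 5 From Prices to a Matching Query Strategy

### 5.1 Epochs

The strategy runs epochs $k=0,1,2,\dots$ with prices $\lambda_k=2^{-k}$. In an epoch with price $\lambda$, it visits every bin with $s=w_r/\lambda\ge1$. A *routine* examines the bin with new labels and returns a number $B$. The strategy then requests a *final sample* of $B$ more labels from this bin, which it does not inspect. For bins with $s<1$, we set $B=0$. The classifier always uses all labels collected so far.

### 5.2 A Stopping Rule for the Soft Risk

For $b=1,2,4,\dots$, the routine draws $b$ new labels. From the two largest class counts $N_{(1)}\ge N_{(2)}$ in this sample, it computes

$$u=\sqrt{N_{(1)}},\qquad z=\sqrt{N_{(1)}}-\sqrt{N_{(2)}},\qquad G=\min\big\{u^2,\ u\sqrt L\,e^{-z^2/(32L)}\big\}.$$

It returns the first $b$ with

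$$sG\le b^2 . \tag{1}$$

The quantity $G/b$ serves as an upper estimate of $g_r(b)$. The routine thus stops when the estimated weighted risk is at most the price of $b$ labels, in the spirit of the balancing principle of Lepski (1990). Finally, we interleave this strategy with a cyclic sweep over the bins, which receives every second query.

**Theorem 3.** *Consider the soft loss under either protocol. For every instance, every $T\ge1$ and every $D\ge\max\{1,H/T\}$, this strategy satisfies*

$$A_T\lesssim\min\{m,\ \log c+\Psi(c,D)\}\,A_T^\star .$$

The proof in Apps. C and D has two steps. The risk left by an epoch is at most a constant times $F(\lambda)$. The length of the epoch is bounded by a sum of rescaled copies of $F(\lambda)/\lambda$, whose norm we control with Lemma 1.

**Implications for allocation.** For binary labels and $T\ge H$, the strategy is within a universal constant of the oracle on every instance. Informally, rule (1) reproduces both regimes described by Anonymous (n.d.). While a binary bin looks tied, $G$ is of order $\sqrt b$, so the count is of order $(w_r/\lambda)^{2/3}$. Once the bin is resolved, its count within an epoch grows like $p_r\log(1/\lambda)$.

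## 6 Hard versus Soft Risk

The query strategy of Anonymous (n.d.) uses the hard risk by default. For this risk, neither the number of classes nor the horizon is an obstacle.

**Theorem 4.** *Consider the hard loss under either protocol. There is a strategy, depending only on $w$ and $c$, with $A_T\lesssim A_T^\star$ for every instance and every $T\ge1$.*

The reason is that the hard risk can be observed through the disagreement of independent majority votes. The soft risk also depends on how much a disagreement costs. Switching to the hard objective does not remove this problem.

**Proposition 5.** *For every $m\ge4$ there is a binary instance with the following property. If at each budget we use a design that exactly minimizes the hard risk, the resulting soft area is $\gtrsim m^{1/3}$ times the oracle's soft area, for all $T\ge m^{4/3}$.*

For $T\ge H$, Theorem 3 gives a constant ratio on the same instance without knowledge of the class distributions. Both results of this section are proved in App. E.

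## 7 Conclusion

For histogram classifiers, we determined up to constants how closely a query strategy can follow the oracle design in the area under the learning curve. The hard risk admits a constant ratio. For the classification error, nearly tied bins cause a polynomial loss at short horizons, and bins with a rare top class cause a logarithmic loss at arbitrarily long horizons.

Our constants are large and not optimized, and we make no empirical claims for the strategies. Finite pools, large batches and kernelized classifiers are not covered.

## References

Anonymous. Reflection as a criterion for active learning. Manuscript under review, n.d.

R. R. Bahadur and L. A. Goodman. Impartial decision rules and sufficient statistics. *Annals of Mathematical Statistics*, 23, 1952.

J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.

A. Blum, P. Chalasani, D. Coppersmith, B. Pulleyblank, P. Raghavan, and M. Sudan. The minimum latency problem. In *STOC*, 1994.

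H. Cui, F. Mignacco, and F. Mori. Towards optimal selection schedules for online active learning. arXiv:2610.23477, 2026.

I. Guyon, G. C. Cawley, G. Dror, and V. Lemaire. Results of the active learning challenge. *PMLR*, 16, 2011.

G. Hacohen, A. Dekel, and D. Weinshall. Active learning on a budget: Opposite strategies suit high and low budgets. In *ICML*, 2022.

Y. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

J.-H. Kim and K.-Y. Chwa. Non-clairvoyant scheduling for weighted flow time. *Information Processing Letters*, 87, 2003.

O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 1990.

A. Locatelli, M. Gutzeit, and A. Carpentier. An optimal algorithm for the thresholding bandit problem. In *ICML*, 2016.

R. Motwani, S. Phillips, and E. Torng. Nonclairvoyant scheduling. *Theoretical Computer Science*, 130, 1994.

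M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics*, 10, 1959.

R. Ouhamma, R. Degenne, P. Gaillard, and V. Perchet. Online sign identification: Minimization of the number of errors in thresholding bandits. In *NeurIPS*, 2021.

D. Shah, T. Choudhury, N. Karamchandani, and A. Gopalan. Sequential mode estimation with oracle queries. In *AAAI*, 2020.

W. E. Smith. Various optimizers for single-stage production. *Naval Research Logistics Quarterly*, 3, 1956.

C. Tao, S. Blanco, J. Peng, and Y. Zhou. Thresholding bandit with optimal aggregate regret. In *NeurIPS*, 2019.

## A Majority Votes and Prices

**Proof of Lemma 1.** Let $n(\lambda)$ be the number of indices $n\ge0$ with $a_n>\lambda(n+1)$. These indices form an initial segment, so

$$\int_0^\infty n(\lambda)^2d\lambda=\sum_n\frac{2n+1}{n+1}a_n\in\Big[\sum_na_n,\ 2\sum_na_n\Big].$$

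For $n<n(\lambda)$ we have $a_n\ge a_{n(\lambda)-1}>\lambda n(\lambda)$. Hence $f(\lambda)\ge\lambda n(\lambda)$, which gives the first inequality.

If $\lambda<a_0$, then $n(\lambda)\ge1$ and $f(\lambda)\le a_{n(\lambda)}+\lambda n(\lambda)\le3\lambda n(\lambda)$. The range $\lambda\ge a_0$ contributes at most $\int_{a_0}^\infty a_0^2\lambda^{-2}d\lambda=a_0$. This gives the second inequality. □

Call a strategy *symmetric* if renaming the classes within any one bin does not change its query probabilities. Call a prediction rule symmetric if such a renaming renames its prediction for that bin and leaves the others unchanged. The next lemma is a standard invariance argument (cf. Bahadur & Goodman, 1952).

**Lemma 6.** *For a symmetric strategy and a fixed budget, the majority vote of the observed labels has the smallest expected loss in each bin among all symmetric prediction rules. This holds for both losses.*

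*Proof.* Fix a bin with distribution $\rho$ and loss $\ell$. A history $\omega$ with class counts $N$ in this bin, together with a prediction $j$, has probability $Q(\omega,j)\prod_k\rho_k^{N_k}$. The factor $Q$ is invariant under renaming, and $\sum_jQ(\omega,j)$ does not depend on the prediction rule. Averaging over permutations $\sigma$, the expected loss equals $\sum_{\omega,j}Q(\omega,j)\bar\ell_N(j)$, where

$$\bar\ell_N(j)=\frac1{c!}\sum_\sigma\ell(\sigma j)\prod_k\rho_{\sigma k}^{N_k}.$$

Let $N_i\ge N_j$, and pair each $\sigma$ with $\sigma\circ(i\,j)$. Then $\bar\ell_N(i)-\bar\ell_N(j)$ is a nonnegative combination of terms

$$\big(\ell(\sigma i)-\ell(\sigma j)\big)\big(\rho_{\sigma i}^{N_i}\rho_{\sigma j}^{N_j}-\rho_{\sigma j}^{N_i}\rho_{\sigma i}^{N_j}\big)\le0 .$$

Thus a most frequent class minimizes $\bar\ell_N$. □

Ignoring the last label is a symmetric rule, so $g_r(\nu)$ and $R_n^\star$ are nonincreasing. For a single bin, let $h(\nu)$ be the probability that the majority vote $\hat y$ of $\nu$ labels is not class 1.

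**Lemma 7.** *Every class $j$ satisfies $P(\hat y=j)\le1-h(\nu)$. Moreover, $h(\nu)\ge1/8$ for $\nu\le p/4$. Consequently, for the soft loss,*

$$\min\{p_r,\ w_r\Delta_r/\lambda\}\le8F_r(\lambda)/\lambda .$$

*Proof.* Exchanging the names $1$ and $j$ in a sample with $N_j\ge N_1$ does not decrease its probability. This proves the first claim.

Let $\rho'$ be $\rho$ with classes 1 and 2 exchanged. The Hellinger affinity of $\rho$ and $\rho'$ is $1-1/p$, and $P_{\rho'}(\hat y=1)=P_\rho(\hat y=2)\le h(\nu)$. Le Cam's inequality gives

$$2h(\nu)\ge P_\rho(\hat y\ne1)+P_{\rho'}(\hat y=1)\ge\tfrac12(1-1/p)^{2\nu}\ge\tfrac14 .$$

Since $g_r\ge\Delta_rh$, it follows that $F_r(\lambda)\ge\min\{w_r\Delta_r/8,\ \lambda p_r/4\}$. □

## B Derivation of the Lower Bound

The proof has three steps. We show that a mode can be hidden from $2b$ labels although the oracle finds it with $O(b)$ labels. We then bound both areas on random instances. Finally, we choose the distribution of the instances.

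### B.1 Spiked Bins

A bin with *strength* $\delta$ and *mode* $J$ produces each label as follows. With probability $\delta$ the label is a *signal* equal to $J$. Otherwise it is uniform on the $c$ classes. Every wrong prediction has soft loss $\delta$, and

$$p\le4/\delta+4/(c\delta^2). \tag{2}$$

Fix $\varepsilon=1/800$. A *scale* is a power of two $b$ with $1\le b\le c/\sqrt L$. Set

$$M_b=\frac{L}{\log(2c/b)},\qquad\delta_b=\frac{\varepsilon M_b}{b}.$$

Then $1\le M_b\le1+\log_2b\le b$, and $M_{2b}\le2M_b$ whenever $2b$ is also a scale.

**Lemma 8.** *Let $b$ be a scale. Under $P$, we observe $2b$ labels of strength $\delta_b$ with a uniformly random mode $J$. Under $P_0$, we observe $2b$ uniform labels. In both cases we also observe independent side information with the same law. If an observable event $\mathcal E$ has $P_0(\mathcal E^c)\le1/200$, then every guess $\hat J$ satisfies $P(\mathcal E,\hat J\ne J)\ge1/40$.*

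*Proof.* We use the conditional second-moment method (Ingster & Suslina, 2003). The number of signals has mean $2\varepsilon M_b$, so it is at most $4\varepsilon M_b$ with probability at least $1/2$. Condition on such a value $k$.

Given $J=j$, the likelihood ratio with respect to $P_0$ is $Z_j=\mathbb E_I[c^k\mathbf 1\{\text{all labels in }I\text{ equal }j\}]$, where $I$ is a uniform $k$-subset of the $2b$ positions. Let $I'$ be an independent copy of $I$. For $j\ne j'$ we have $\mathbb E_0Z_jZ_{j'}=P(I\cap I'=\emptyset)\le1$. Moreover,

$$\mathbb E_0Z_j^2=\mathbb E\,c^{|I\cap I'|}=\mathbb E\sum_{S\subseteq I}(c-1)^{|S|}\mathbf 1\{S\subseteq I'\}\le\Big(1+\frac{ck}{2b}\Big)^k .$$

If $k\ge1$, then $k\le L\le(c/b)^2$, so the base is at most $(2c/b)^3$. In all cases, therefore, $\mathbb E_0Z_j^2\le e^{12\varepsilon L}\le\sqrt c$.

The mixture $c^{-1}\sum_jZ_j$ thus has second moment at most 2. By Cauchy–Schwarz,

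$$P(\mathcal E^c\mid k)\le\sqrt{2/200}=0.1,\qquad P(\hat J=J\mid k)\le\frac1c\sum_j\sqrt{P_0(\hat J=j)\sqrt c}\le c^{-1/4}.$$

The claim follows from $1-0.1-2^{-1/4}>1/20$. □

**Lemma 9.** *There is a universal $C$ such that a bin of strength $\delta_b$ satisfies $g(\nu)\le C\delta_be^{-\nu/(Cb)}$ for all $\nu$.*

*Proof.* Suppose first that $\varepsilon c/(2eb)\ge\sqrt{2c/b}$, and let $t=\nu\delta_b/2$. By Chernoff's bounds, the mode has count at most $t$ with probability at most $e^{-\nu\delta_b/8}\le e^{-\varepsilon\nu/(8b)}$. Some other class has count at least $t$ with probability at most

$$c\Big(\frac{2e}{c\delta_b}\Big)^t\le c\,(2c/b)^{-t/2}\le\exp\Big(L\Big(1-\frac{\varepsilon\nu}{4b}\Big)\Big).$$

Since $L>1$, the minimum of this bound and 1 is at most $\exp(1-\varepsilon\nu/(4b))$.

Otherwise $c/b$ is bounded by a universal constant. Then so are $L\le(c/b)^2$ and $c$. For the finitely many remaining pairs $(c,b)$, Hoeffding's bound $h(\nu)\le ce^{-\nu\delta_b^2/2}$ suffices. □

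### B.2 Areas on Random Instances

Let $\mathcal B$ be a set of scales, let $0<q\le1/|\mathcal B|$, and let $\Lambda=\sum_{b\in\mathcal B}M_b$. All weights are $1/m$. The bins are drawn independently, with uniform modes. For each $b\in\mathcal B$, a bin has *type* $b$ and strength $\delta_b$ with probability $q$. With the remaining probability it is a background bin of strength $\delta_0$. If this probability is zero, we set $\delta_0=0$.

**Lemma 10.** *The oracle satisfies $\mathbb EA_T^\star\lesssim(q+mq^2)\Lambda+T\delta_0$.*

*Proof.* Ignoring the background bins costs at most $T\delta_0$. For a bin of type $b$, write $\phi_b(\lambda)=F_r(\lambda)/\lambda$ and $x_b=\delta_b/(mb\lambda)$. In Lemma 9, take $\nu=0$ if $x_b\le1$ and $\nu=\lceil Cb\log x_b\rceil$ otherwise. This gives

$$\phi_b\lesssim b\min\{x_b,x_b^{1/4}\}\le\sqrt{\frac{M_b}{m\lambda}}\,\theta_b,\qquad\theta_b=\min\{x_b,1/x_b\}^{1/4}.$$

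Since $x_{2b}\le x_b/2$, we have $\sum_b\theta_b\lesssim1$. Also $\int_0^\infty\theta_b\,d\lambda/\lambda=8$. Cauchy–Schwarz yields

$$\int_0^\infty\Big(\sum_b\phi_b\Big)^2d\lambda\lesssim\sum_b\frac{M_b}{m}\int_0^\infty\theta_b\frac{d\lambda}\lambda\lesssim\frac\Lambda m .$$

By independence, the expected square of $\sum_rF_r/\lambda$ over the non-background bins is at most $(mq+m^2q^2)(\sum_b\phi_b)^2$. Apply Lemma 1 to the oracle curve of these bins. □

Call $b\in\mathcal B$ *masked* if a random bin has strength at most $1/(400b)$ with probability at least $1/2$.

**Lemma 11.** *If $T\ge m\max\mathcal B$, then every strategy and prediction rule satisfies $\mathbb EA_T\gtrsim mq\sum_{b\text{ masked}}M_b$ under either protocol.*

*Proof.* Fix a masked $b$ and a budget $n\le mb/1600$. Let $\nu_r$ be the count of bin $r$ at this budget, and let $W_r$ be the event that its strength is at most $1/(400b)$. Then $\sum_r\mathbb E[\nu_r\mid W_r]\le2n$. At least half of the bins therefore satisfy $\mathbb E[\nu_r\mid W_r]\le b/400$, and hence $P(\nu_r>b\mid W_r)\le1/400$. Fix such a bin.

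Draw the label sequences of all bins in advance. Treat the other bins and the internal randomness as side information. The event $\mathcal E=\{\nu_r\le b\}$ is determined by this information and the first $b$ labels of bin $r$. Given $W_r$, these labels are within total variation $1/400$ of uniform labels. Thus $P_0(\mathcal E^c)\le1/200$.

On $\mathcal E$, the prediction uses at most $b$ observed and $b$ fresh labels of bin $r$. Given type $b$, Lemma 8 shows that it is wrong with probability at least $1/40$. Summing over the bins gives

$$\mathbb ER_n\ge q\delta_b/80\qquad\text{for all }n\le mb/1600 .$$

Consequently $\mathbb ER_{\lfloor t\rfloor}\ge q\delta_b/80$ for real $t\in(mb/3200,\ mb/1600]$. These intervals are disjoint and lie in $[0,T)$. Integrating over them proves the claim. □

### B.3 Proof of Theorem 2

If $\mathbb EA_T\ge\beta\,\mathbb EA_T^\star$, then some instance in the support has $A_T\ge\beta A_T^\star$. It therefore suffices to compare expectations.

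**Long horizons.** Let $\mathcal B$ consist of the $K\asymp\log c$ powers of two up to $\sqrt c$. They are scales because $L\le c$, and they satisfy $M_b\le2$. Take $q=1/K$, so there is no background.

For $b'\ge b$ we have $\delta_{b'}\le1/(400b)$. Hence the $\lceil K/2\rceil$ smallest scales are masked. Take any $T\ge m\sqrt c$ that exceeds $H$ on the whole support. Lemmas 10 and 11 give

$$\mathbb EA_T\gtrsim m,\qquad\mathbb EA_T^\star\lesssim1+m/K .$$

The ratio is $\gtrsim\min\{m,\log c\}$. This proves the theorem whenever $\Psi\le C_1L$, for any fixed constant $C_1$.

**Short horizons.** Suppose $\Psi>C_1L$, and put $D'=\min\{D,\sqrt{cD}\}$. Since $\Psi^2\lesssim D'L\log(2L)$, a sufficiently large universal $C_1$ ensures

$$D'\ge\max\{\sqrt L,\ 16/\varepsilon\},\qquad\Psi\ge2\log_2(2c).$$

Let $\bar b$ be the largest power of two not exceeding $\max\{1,c/D\}$, and set

$$\mathcal B=\{1,2,4,\dots,\bar b\},\qquad q=1/\Psi,\qquad\delta_0=\frac{16}{D'\bar b},\qquad T=m\bar b .$$

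All elements of $\mathcal B$ are scales because $D\ge\sqrt L$. The background has probability at least $1/2$, and $\delta_0\le\varepsilon/\bar b$. Thus every $b\in\mathcal B$ is masked, and every strength is at least $\delta_0$.

We have $(D'\bar b)^2\le cD\bar b$, both for $D\le c$ and for $D>c$. So (2) gives $p_r\le D'\bar b/4+(D'\bar b)^2/(64c)\le D\bar b$, and hence $H\le DT$.

Next we show that $\Lambda D'\gtrsim\Psi^2$. Clearly $\Lambda\ge1$, which settles the case $D\ge c$. For $D<c$,

$$L\log\frac{L}{\log(2D)}=\int_0^{\log(c/D)}\frac{L\,dt}{L-t}\le2\log2\cdot\Lambda .$$

Indeed, $L-t\ge\log2$ on this range, so the integrand is at most $2M_b$ for $\log b\le t\le\log(2b)$.

Lemmas 10 and 11 now give

$$\frac{\mathbb EA_T}{\mathbb EA_T^\star}\gtrsim\frac{mq\Lambda}{q\Lambda+mq^2\Lambda+m/D'}\gtrsim\min\{m,\ 1/q,\ q\Lambda D'\}\gtrsim\min\{m,\Psi\}.$$

Since $\Psi\gtrsim\log c$ in this case, Theorem 2 follows. □

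## C Analysis of the Epoch Scheme

This appendix applies to both losses. Fix $T$, and put $\bar R=A_T^\star/T$ and $\lambda^\circ=A_T^\star/T^2$. Let

$$\tilde F(\lambda)=\min_n\big(R_n^\star\mathbf 1\{n<T\}+\lambda n\big).$$

Monotonicity gives $R_n^\star\le\bar R$ for $n\ge T$. Together with Lemma 1, this yields

$$F\le\tilde F+\bar R,\qquad\|\tilde F/\lambda\|_{L^2(0,\infty)}\lesssim\sqrt{A_T^\star},\qquad\|F/\lambda\|_{L^2(\lambda^\circ,\infty)}\lesssim\sqrt{A_T^\star}. \tag{3}$$

**Lemma 12.** *Suppose that the routine is symmetric and that $w_r\mathbb Eg_r(B)\lesssim F_r(\lambda)$ for all bins and prices. Suppose also that an epoch with price $\lambda$ has expected length at most $\tau(\lambda)$, where $\tau$ is finite and nonincreasing. Then, under either protocol,*

$$A_T\lesssim A_T^\star+\sqrt{A_T^\star}\ \big\|\min\{T,\tau\}\big\|_{L^2(\lambda^\circ,\infty)} .$$

*Proof.* Index the epochs by $k\in\mathbb Z$, where the epochs with $k<0$ are empty. Let $t_k$ be the length of epoch $k$, let $B_{r,k}$ be the value of $B$ for bin $r$, and put $X_k=\sum_rw_rg_r(B_{r,k})$. Choose $K$ with $\lambda_K/2\in[\lambda^\circ,2\lambda^\circ)$. Let $k(n)$ be the epoch containing query $n+1$. We claim that

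$$R_n\le\mathbb EX_{\min\{k(n)-1,K\}} .$$

Under relabeling, this follows from the monotonicity of $g_r$. Under observed labels, compare with the symmetric rule that votes only on the final samples of epoch $\min\{k(n)-1,K\}$. The strategy never inspects these samples, so the risk of this rule is the right-hand side. Lemma 6 proves the claim.

The variables $t_k$ and $X_{k-1}$ are independent, and $\mathbb EX_k\lesssim F(\lambda_k)$. Summing over $n<T$ gives

$$A_T\lesssim\sum_{k\le K}\min\{T,\tau(\lambda_k)\}\,F(2\lambda_k)+TF(\lambda_K).$$

The last term is at most $T(R_T^\star+\lambda_KT)\le5A_T^\star$. Both $\tau$ and $F/\lambda$ are nonincreasing, so the $k$th summand is at most

$$4\int_{\lambda_k/2}^{\lambda_k}\min\{T,\tau(\lambda)\}\frac{F(\lambda)}\lambda\,d\lambda .$$

Cauchy–Schwarz and (3) complete the proof. □

## D Analysis of the Soft-Risk Strategy

Fix a bin and a sample of size $b$, with class counts $N_j$. Write

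$$a=\sqrt{b\rho_1},\qquad d=\sqrt{b/p},\qquad\alpha=a/d=\sqrt{\rho_1p},\qquad\xi=\max_j\big|\sqrt{N_j}-\sqrt{b\rho_j}\big| .$$

Then $1\le\alpha\le p\Delta$, $|u-a|\le\xi$ and $|z-d|\le2\xi$.

Chernoff's bound, with $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$, gives $P(|\sqrt{N_j}-\sqrt{b\rho_j}|\ge t)\le2e^{-t^2}$ (cf. Okamoto, 1959). Hence $P(\xi^2\ge L+t)\le e^{-t}$, and

$$\mathbb Ee^{\xi^2/(2L)}\lesssim1,\qquad\mathbb E\big[\xi e^{\xi^2/(2L)}\big]\lesssim\sqrt L . \tag{4}$$

### D.1 The Risk Left by the Routine

**Lemma 13.** *Rule (1) satisfies $w_r\mathbb Eg_r(B)\lesssim F_r(\lambda)$.*

*Proof.* If the vote is $j\ne1$, then $d\le\sqrt{b\rho_1}-\sqrt{b\rho_j}\le2\xi$, and so $b(\rho_1-\rho_j)\le4a\xi$. The loss is also at most $\rho_1$. With (4),

$$b\,g(b)\le\min\big\{a^2,\ 4a\,\mathbb E[\xi\mathbf 1\{2\xi\ge d\}]\big\}\lesssim\min\big\{a^2,\ a\sqrt L\,e^{-d^2/(8L)}\big\}.$$

Since $u^2\ge\max\{1,N_1\}\ge(N_1+1)/2$, we have $\mathbb Eu^{-2}\le2/a^2$. Using $z^2\le2d^2+8\xi^2$, Cauchy–Schwarz and (4),

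$$\mathbb E\frac1G\le\mathbb Eu^{-2}+\frac{e^{d^2/(16L)}}{\sqrt L}\,\mathbb E\big[u^{-1}e^{\xi^2/(4L)}\big]\lesssim\frac1{a^2}+\frac{e^{d^2/(16L)}}{a\sqrt L}.$$

Thus $b\,g(b)\,\mathbb E[1/G]\lesssim1$.

Let $s\ge1$. Markov's inequality gives $P(B=b)\le(b^2/s)\,\mathbb E[1/G]$, so $g(b)P(B=b)\lesssim b/s$. For any $\nu\ge0$, we sum this over the powers of two below $\nu$ and use monotonicity for $B\ge\nu$. The result is $\mathbb Eg(B)\lesssim g(\nu)+\nu/s$. Multiply by $w_r$ and minimize over $\nu$.

If $s<1$, then $B=0$ and $F_r(\lambda)=w_rg_r(0)$. □

### D.2 The Number of Labels

For $i\in\mathbb Z$, define

$$\Gamma_i=\begin{cases}\sqrt{c2^i},&2^i\le1/c,\\ L/(1+|i|),&1/c<2^i\le1,\\ \min\{L,\ L^22^{-i}\},&i>0 .\end{cases}$$

**Lemma 14.** *If $2^i\le b/p<2^{i+1}$, then $\gamma(b):=\mathbb EG\lesssim\alpha\Gamma_i$.*

*Proof.* We use two estimates. First, $z^2\ge d^2/2-4\xi^2$ and (4) give

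$$\gamma(b)\lesssim(a\sqrt L+L)\,e^{-d^2/(64L)}. \tag{5}$$

Second, Jensen's inequality gives $e^{t\mathbb Eu^2}\le\sum_j\mathbb Ee^{tN_j}\le c\exp(a^2e^t)$ for $t>0$. Hence

$$\mathbb Eu^2\le(L+a^2e^t)/t . \tag{6}$$

For $i\ge-1$, (5) yields $\gamma(b)\lesssim\alpha\min\{L,L^2/d^2\}\lesssim\alpha\Gamma_i$.

For $1/c<2^i\le1/4$, take $t=\log(1/d^2)$ in (6). Then $1+|i|\lesssim t\le L$ and $\mathbb Eu^2\le(L+\alpha^2)/t$. If $\alpha^2\le L$, then $\gamma(b)\le\mathbb Eu^2\le2L/t$. Otherwise, $\gamma(b)\le\sqrt{L\,\mathbb Eu^2}\le\alpha\sqrt{2L/t}$. In both cases $\gamma(b)\le2\alpha L/t$.

For $2^i\le1/c$, it suffices to show $\gamma(b)\lesssim a\sqrt c$. If $a\sqrt c\ge L$, this follows from (5) and $L\le c$. Otherwise, (6) with $t=L/2$ gives $\mathbb Eu^2\le2+2L\sqrt{2/c}\lesssim1$. Since $\rho_1\ge1/c$, we have $1\le a\sqrt c$. □

Let $i_0=-\lceil\log_2D\rceil$. We need three properties of the sequence $\Gamma$:

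$$\Gamma_j\lesssim2^{(j-i)/2}\Gamma_i\ \ (j\ge i),\qquad\sum_i\sqrt{\Gamma_i}\lesssim L,\qquad D\sum_{i\le i_0}\Gamma_i\lesssim\Psi^2 . \tag{7}$$

The first holds within each of the three ranges, and the values at the two junctions are comparable. For the second, the ranges contribute $O(1)$, $O(L)$ and $O(L)$.

For the third, the sum is $\lesssim\sqrt{c/D}$ if $D\ge c$. If $D<c$, put $x=L/\log(2D)\ge1$. Comparison with an integral bounds the sum by $O(1)+x+L\log x$. Distinguishing $x\le2$ from $x>2$ shows that $x\lesssim1+L\log x$.

### D.3 Proof of Theorem 3

A visit uses at most $3B$ labels, including the final sample. Moreover, $B$ is one plus the sum of the sizes at which (1) failed. At size $b$, a failure has probability at most $\min\{1,s\gamma(b)/b^2\}$. Since $\gamma(1)=1$, the expected number of labels is

$$\lesssim\sum_{b=1,2,4,\dots}\min\{b,\ s\gamma(b)/b\}.$$

Distinct sizes $b$ have distinct indices $i$ in Lemma 14. Using $\alpha\le p\Delta$ and summing over the bins, the expected length of an epoch is

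$$\lesssim\sum_{i\in\mathbb Z}2^i\,\Phi(4^i\lambda/\Gamma_i),\qquad\Phi(\lambda)=\sum_r\min\{p_r,\ w_r\Delta_r/\lambda\}.$$

By Lemma 7, (3) and $\Phi\le H\le DT$,

$$\Phi(\lambda)\lesssim\tilde\Phi(\lambda)+\min\{DT,\ \bar R/\lambda\},\qquad\tilde\Phi(\lambda)=\tilde F(\lambda)/\lambda .$$

In Lemma 12 we may therefore take $\tau$ to be a constant multiple of $\tau_1+\tau_2$, where

$$\tau_1(\lambda)=\sum_i2^i\,\tilde\Phi(4^i\lambda/\Gamma_i),\qquad\tau_2=\sum_iv_i,\qquad v_i(\lambda)=\min\{2^iDT,\ 2^{-i}\Gamma_i\bar R/\lambda\}.$$

All norms below are in $L^2(0,\infty)$. By rescaling, the $i$th term of $\tau_1$ has norm $\sqrt{\Gamma_i}\,\|\tilde\Phi\|$. Thus (3) and (7) give $\|\tau_1\|\lesssim L\sqrt{A_T^\star}$.

For $\tau_2$, fix $\lambda$, and let $i^*$ be the largest index at which the first argument of $v_i$ attains the minimum. The terms with $i\le i^*$ sum to at most $2v_{i^*}$. By (7), the remaining terms sum to $\lesssim v_{i^*+1}$. Hence $\tau_2\lesssim\sup_iv_i$.

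For $i>i_0$, we have $\min\{T,v_i\}\lesssim v_{i_0}$, because $T\le2^{i_0+1}DT$ and $2^{-i}\Gamma_i\lesssim2^{-i_0}\Gamma_{i_0}$. Since $\|v_i\|^2=2D\Gamma_iA_T^\star$, it follows that

$$\big\|\min\{T,\tau_2\}\big\|^2\lesssim\sum_{i\le i_0}\|v_i\|^2\lesssim\Psi^2A_T^\star .$$

Lemmas 12 and 13 now give $A_T\lesssim(L+\Psi)A_T^\star$ for the epoch strategy.

The cyclic sweep has $R_n\le R^\star_{\lfloor n/m\rfloor}$, and so $A_T\le mA_T^\star$. After $n$ interleaved queries, each component has made at least $\lfloor n/2\rfloor$ queries. By Lemma 6 under observed labels, and by monotonicity under relabeling, the combined risk is at most that of either component at budget $\lfloor n/2\rfloor$. Interleaving therefore at most doubles each of the two bounds. □

## E Results for the Hard Risk

### E.1 Proof of Theorem 4

We use the epoch scheme with a different routine. For the powers of two $b\le s$, in increasing order, it draws one reference block and $k_b=\lceil96\log(2s/b)\rceil$ further blocks, each of $b$ labels. Size $b$ *passes* if at least three quarters of the further blocks have the same majority vote as the reference block. The routine stops at the first pass or after the last size. It returns as $B$ the total number of labels it has used.

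Let $\bar p$ be the smallest power of two with $h(\bar p)\le1/8$. Then $h(\nu)>1/8$ for $\nu\le\bar p/2$, so

$$\min\{w_r,\ \lambda\bar p\}\le8F_r(\lambda). \tag{8}$$

**Risk.** Suppose $h(b)>1/3$. By Lemma 7, each further block agrees with the reference vote with conditional probability at most $2/3$. By Hoeffding's inequality, size $b$ passes with probability at most $e^{-k_b/72}\le b/(2s)$.

Suppose instead that $h(b)\le1/3$. Comparing with the majority of $k_b$ block votes in Lemma 6 gives $h(k_bb)\le e^{-k_b/18}\le b/(2s)$.

In both cases, stopping at size $b$ contributes at most $b/(2s)$ to $\mathbb Eh(B)$. If $\bar p\le s$, the routine either passes below $\bar p$ or has $B\ge k_{\bar p}\bar p$. Hence

$$\mathbb Eh(B)\le\sum_{b<\bar p}\frac b{2s}+\frac{\bar p}{2s}\le\frac{\bar p}s .$$

For $\bar p>s$ this bound is trivial. With (8), we obtain $w_r\mathbb Eh(B)\le8F_r(\lambda)$.

**Length.** Size $b$ uses $\lesssim b\log(2s/b)$ labels. A size $b\ge\bar p$ fails with probability at most $1/8+e^{-k_b/32}\le1/4$. Thus size $2^j\bar p$ is reached with probability at most $4^{-j}$. With $x=\min\{\bar p,s\}$, the expected number of labels of a visit is

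$$\lesssim x\log(2s/x)\lesssim\sum_{j\ge0}\min\{\bar p,\ 2^{-j}s\}.$$

By (8), we may take $\tau(\lambda)$ to be a constant multiple of $\sum_{j\ge0}F(2^j\lambda)/(2^j\lambda)$. By (3), its norm in $L^2(\lambda^\circ,\infty)$ is $\lesssim\sum_j2^{-j/2}\sqrt{A_T^\star}$. Lemma 12 completes the proof. □

### E.2 Proof of Proposition 5

Let $\delta=m^{-2/3}$. Take $m-1$ noiseless bins of weight $w$, and one noisy bin with gap $\delta$ and weight $6w/\delta^2$, where $w$ normalizes the total weight. In the noisy bin, label number $2k+1$ matters only after a tie. Hence

$$h(2k)-h(2k+1)=\frac\delta2\binom{2k}k4^{-k}(1-\delta^2)^k>\frac{\delta^2}6\qquad\text{for }0\le2k\le\delta^{-2}.$$

For $k\ge1$, we used $\binom{2k}k4^{-k}\ge1/(2\sqrt k)$ and $(1-\delta^2)^k\ge1/2$.

Consider a budget $n\le\delta^{-2}$. Moving two labels from the noiseless bins to the noisy bin increases the hard risk of the former by at most $w$. It decreases that of the latter by more than $w$. Every hard-optimal design therefore places at most one label in the noiseless bins, and its soft risk is at least $(m-2)w/2$. For $T\ge m^{4/3}$, the soft area of these designs is $\gtrsim wm^{7/3}$.

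The soft oracle can first label each noiseless bin once and then query only the noisy bin. By Hoeffding's inequality, its area is at most

$$m\Big(mw+\frac{6w}\delta\Big)+\frac{6w}\delta\sum_{\nu\ge0}e^{-\nu\delta^2/2}\lesssim wm^2 .$$

The ratio is $\gtrsim m^{1/3}$. □
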